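# Deconvolution rates are not determined by the decay of the characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a density on $\mathbb R^d$ observed with additive noise of known density. The difficulty of this problem is usually read from the decay of the characteristic function of the noise. The lower bounds behind this rule carry a side condition, on derivatives or on tails. We show that the rule is false without it. Any density with a nonvanishing characteristic function, the Gaussian included, can be modified so that the minimax rates over all anisotropic Sobolev classes become those of direct observations, up to a factor growing arbitrarily slowly. The relative change in the characteristic function is arbitrarily small, uniformly in the frequency. We then find the exact fastest rates compatible with given tails, for pointwise and integrated risks, and for ordinary smooth, super smooth and mixed noises. In particular, two noises with any prescribed number of moments can have characteristic functions of identical modulus and different pointwise minimax exponents.

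*MSC:* 62G07; 62C20

*Keywords:* Anisotropic estimation; Deconvolution; Lower bounds; Measurement errors; Minimax rates

## 1. Introduction

Since Carroll and Hall [3] and Fan [7], measurement errors have been divided into two families. A characteristic function with polynomial decay (ordinary smooth noise, OS) gives polynomial rates of estimation, and exponential decay (super smooth noise, SS) gives logarithmic ones. Comte and Lacour [4] extended this classification to anisotropic multivariate problems. They found in particular that a single SS component makes the rate logarithmic. Other losses and classes were then treated by Rebelles [14], Lepski and Willer [11] and Scricciolo [15].

For quadratic risks, the upper bounds only involve the modulus of the characteristic function. The lower bounds ask for more. Fan [7] requires two derivatives in the OS case and a tail condition in the SS case; see also Butucea and Tsybakov [2] and Dedecker and Michel [5]. Meister [13] and Lounici and Nickl [12] need only one derivative. So do Comte and Lacour [4], who also assume independent noise components. These conditions have been weakened over time, and one might expect them to be removable. Nonstandard rates are known when the characteristic function has zeros (Hall and Meister [9], Belomestny and Goldenshluger [1]), but zeros make the rates slower. We know of no earlier example in which the standard decay assumption holds and the classical rate can be beaten over the usual classes.

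We prove that the side conditions cannot be removed, and we measure exactly what happens without them. The table gives the fastest possible minimax rates in dimension one, for a signal of smoothness $b$. Here $\gamma=(2\beta-1)/(2p+1)$, and $\omega_n\to\infty$ arbitrarily slowly.

| Noise | Classical rate | Fastest pointwise rate | Fastest integrated rate |
|---|---|---|---|
| OS of order $\beta>1/2$, density $O(\lvert x\rvert^{-1-p})$ | $n^{-\frac{2b}{2b+2\beta+1}}$ | $n^{-\frac{2b}{2b+2\beta+1-\gamma}}$ | $n^{-\frac{2b}{2b+2\beta+1-(\gamma-2b)_+}}$ |
| SS of order $\rho$, tail $O((\log x)^{-q})$ | $(\log n)^{-2b/\rho}$ | $n^{-\frac{2b}{2b+2\rho q+1}}$ | $n^{-\frac{2b}{2b+2\rho q+1}}$ |
| SS of order $\rho$, no tail condition | $(\log n)^{-2b/\rho}$ | $\omega_n n^{-\frac{2b}{2b+1}}$ | $\omega_n n^{-\frac{2b}{2b+1}}$ |

The reason is as follows. The modulus gives the $\mathbb L^2$-norm of a perturbation of the signal after convolution. It does not say where the convolved perturbation lies. The noise can spread it over a large set, on most of which the density of the observations is necessarily small, and there it is easy to detect. The main difficulty is that the signal has no support or moment restriction, so it may put mass exactly where this information lies.

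Several tools are borrowed. That pointwise rates are governed by a Hellinger modulus is the principle of Donoho and Liu [6]. Band-limited perturbations come from [7], and dilated base densities appear in [9]. Gains on regions where a density is small are exploited by Goldenshluger and Lepski [8]. Kernels made of series of translates are used in [1], for another purpose. Oscillatory integrals and random measures with small Fourier transform are classical (Stein [16], Kahane [10]).

Section 2 describes the setting. Sections 3 and 4 treat the pointwise and the integrated risk, and Section 5 states what remains open. The proofs are in the Appendix.

## 2. Model, estimator and assumptions

### 2.1. Model and notations

We observe $Y_i=X_i+\varepsilon_i\in\mathbb R^d$ for $i=1,\dots,n$. All the variables $X_i,\varepsilon_i$ are independent. The $X_i$ have an unknown density $f$. The $\varepsilon_i$ have a known density $f_\varepsilon$, which does not depend on $n$.

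We write $g^*(t)=\int e^{i\langle t,x\rangle}g(x)\,dx$, $\star$ for convolution, $\|\cdot\|$ for the $\mathbb L^2$-norm, and $|x|=\max_j|x_j|$. For a set, $|\cdot|$ is its cardinality or its Lebesgue measure. Products and ratios of vectors are taken coordinatewise. For $h\in(0,\infty)^d$ we put $v_h=h_1\cdots h_d$, and $F_h(x)=v_h^{-1}F(x/h)$ for a kernel $F$. The constants in $\lesssim$ and $\approx$ never depend on $n$ or on a bandwidth. Rates are stated for $n$ large enough.

### 2.2. The estimator

Let $K(x)=\prod_jK_0(x_j)$, where $K_0^*$ is smooth, even, $[0,1]$-valued, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. The deconvolution kernel estimator is

$$\hat f_h(x)=\frac1n\sum_{i=1}^n\Lambda_{(h)}(x-Y_i),\qquad \Lambda_{(h)}^*=K_h^*/f_\varepsilon^*.\tag{1}$$

Its mean is denoted by $f_h=K_h\star f$.

### 2.3. Noise assumptions

The standard assumption, in the form given in [4], is

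$$(H_\varepsilon)\qquad |f_\varepsilon^*(t)|\approx\Phi(t):=\prod_{j=1}^d(1+t_j^2)^{-\beta_j/2}\exp(-\alpha_j|t_j|^{\rho_j}).$$

Each direction is either OS ($\alpha_j=\rho_j=0$ and $\beta_j>0$) or SS ($\alpha_j,\rho_j>0$ and $\beta_j\in\mathbb R$). Within $(H_\varepsilon)$ we distinguish two cases.

**Case A($\gamma$)**, with $0\le\gamma_j\le2\beta_j$. The components are independent and OS. Each marginal density $f_{\varepsilon,j}$ satisfies at least one of the following conditions.

- (D) Outside a compact set, $f^*_{\varepsilon,j}$ is locally absolutely continuous and $|(f_{\varepsilon,j}^*)'(t)|\lesssim|t|^{\gamma_j-\beta_j}$.
- (T) For large $|x|$, $f_{\varepsilon,j}(x)\lesssim|x|^{-1-p_j}$, where $p_j>0$ and $\gamma_j=(2\beta_j-1)/(2p_j+1)>0$.

**Case B($q$)**, with $q>0$. At least one direction is SS, and $\mathbb P(|\varepsilon_1|>x)\lesssim(\log x)^{-q}$ for $x\ge2$. The components may be dependent.

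Let $0<\eta\le1/2$, and let $g$ be a density with nonvanishing characteristic function. We say that $f_\varepsilon$ is *$\eta$-close* to $g$ if

$$\|f_\varepsilon-g\|_1\le\eta\qquad\text{and}\qquad\sup_{t\in\mathbb R^d}\big|f_\varepsilon^*(t)/g^*(t)-1\big|\le\eta.$$

If $g$ satisfies $(H_\varepsilon)$, then so does $f_\varepsilon$, with the same parameters.

### 2.4. Regularity assumptions

Let $b\in(0,\infty)^d$ and $L>0$, and let $\lfloor b_j\rfloor$ be the largest integer strictly below $b_j$. The Hölder class $\mathcal H(b,L)$ consists of the densities such that each $\partial_j^{\lfloor b_j\rfloor}f$ is Hölder in $x_j$, with exponent $b_j-\lfloor b_j\rfloor$ and constant $L$. The Sobolev class $\mathcal S(b,L)$ consists of the densities with $\sum_j\int|f^*(t)|^2(1+t_j^2)^{b_j}dt\le L^2$. The minimax risks are

$$\mathcal R_n^0=\inf_{\hat f}\sup_{f\in\mathcal H(b,L)}\mathbb E|\hat f(x_0)-f(x_0)|^2,\qquad \mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal S(b,L)}\mathbb E\|\hat f-f\|^2.$$

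By translation invariance, $\mathcal R_n^0$ does not depend on $x_0$.

For $0<\delta\le1$, let $h(\delta)=(\delta^{1/(2b_j)})_{j\le d}$. With $h=h(\delta)$, Taylor's and Parseval's formulas give the usual bias bounds

$$\|f-f_h\|_\infty^2\lesssim\delta\ \text{ on }\mathcal H(b,L),\qquad\|f-f_h\|^2\lesssim\delta\ \text{ on }\mathcal S(b,L).\tag{2}$$

The choice $\delta=1$ shows that $\mathcal H(b,L)$ is uniformly bounded. Put

$$s_0=\sum_j\frac1{2b_j},\qquad s_1=\sum_j\frac{2\beta_j+1}{2b_j},\qquad\Gamma=\sum_j\frac{\gamma_j}{2b_j},\qquad\bar\rho=\max_j\frac{\rho_j}{b_j}.$$

The rate for direct observations is $n^{-1/(1+s_0)}$. Under $(H_\varepsilon)$, the estimator (1) reaches, for both risks, the *classical rates* of [4]:

$$n^{-1/(1+s_1)}\ \text{ if all directions are OS},\qquad(\log n)^{-2/\bar\rho}\ \text{ otherwise}.\tag{3}$$

## 3. Pointwise estimation

### 3.1. Lower bounds

Let $\psi$ be a Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, and $\psi^*$ is supported in $\{2\le|t|\le9\}$. Put $\Psi_{(h)}(x)=v_h^{-1/2}\prod_j\psi(x_j/h_j)$. For $\ell\in[1,\infty)^d$ and $k\in\mathbb Z^d$, let $Q_k=\prod_j[k_j\ell_j,(k_j+1)\ell_j)$. The modulus of $f_\varepsilon^*$ will be replaced by the Wiener amalgam norm

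$$\mathcal N_\ell(h)=\sum_{k\in\mathbb Z^d}\big\|(\Psi_{(h)}\star f_\varepsilon)\mathbb 1_{Q_k}\big\|.$$

We write $\mathcal N_1$ when $\ell=(1,\dots,1)$.

**Proposition 1.** *Let $f_\varepsilon$ be any density and $h=h(\delta)$. If $n\delta v_h\mathcal N_1(h)^2\le C_0$, then $\mathcal R_n^0\ge c\delta$, where $c>0$ depends only on $C_0$, $b$, $L$ and $f_\varepsilon$.*

### 3.2. Rates of convergence

#### 3.2.1. Without a tail condition

**Theorem 1.** *Let $g$ be a density whose characteristic function is integrable and does not vanish. Let $0<\eta\le1/2$ and $\omega_n\to\infty$. There is a noise density, $\eta$-close to $g$, such that for all $b$ and $L$,*

$$\mathcal R_n^0\lesssim\omega_n\,n^{-1/(1+s_0)}.$$

*The factor $\omega_n$ cannot be removed: for every noise density, $n^{1/(1+s_0)}\mathcal R_n^0\to\infty$.*

Thus a characteristic function may stay within one percent of $e^{-t^2/2}$ at every frequency, and yet deconvolution may be almost as easy as direct estimation.

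#### 3.2.2. Ordinary smooth noise

The phenomenon also occurs for noises with many moments.

**Theorem 2.**

*(i) In Case A($\gamma$), $\mathcal R_n^0\gtrsim n^{-1/(1+s_1-\Gamma)}$.*

*(ii) Let $0<\gamma_j<2\beta_j-1$ for all $j$. There is a noise in Case A($\gamma$), satisfying both (D) and (T), such that for all $b$ and $L$,*

$$\mathcal R_n^0\approx n^{-1/(1+s_1-\Gamma)}.$$

*Moreover $|f_\varepsilon^*|$ is the characteristic function of a second noise density, which also satisfies (T), and for which $\mathcal R_n^0\approx n^{-1/(1+s_1)}$.*

The derivative condition of [4] corresponds to (D) with $\gamma_j<0$, and that of [12] to $\gamma_j=0$. Theorem 2 shows that zero is the exact threshold.

**Example.** Take $d=1$, $\beta=2$ and $p=5/2$. The two noises have finite variance. Their characteristic functions have the same modulus, which decays like that of the Laplace law. Their minimax rates are $n^{-2b/(2b+9/2)}$ and $n^{-2b/(2b+5)}$.

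#### 3.2.3. Super smooth and mixed noise

**Theorem 3.**

*(i) In Case B($q$), $\mathcal R_n^0\gtrsim n^{-1/(1+s_0+q\bar\rho)}$. If moreover the noise has a finite moment of some positive order, then $\mathcal R_n^0\approx(\log n)^{-2/\bar\rho}$.*

*(ii) Let $g$ satisfy $(H_\varepsilon)$ with at least one SS direction. Assume that $g$ has a finite moment of some positive order and that $g^*$ is integrable. For all $b$, $q$ and $\eta$, there is a noise in Case B($q$), $\eta$-close to $g$, such that for all $L$,*

$$\mathcal R_n^0\approx n^{-1/(1+s_0+q\bar\rho)}.$$

The logarithmic rate therefore follows from a single moment, with no independence or differentiability. Under logarithmic tails the rate can be polynomial. As $q$ varies, every exponent strictly between zero and the exponent of direct observations occurs.

## 4. Global estimation

### 4.1. Lower bounds

For the integrated risk the signal can itself be spread over a box of volume $1/\delta$. This hides part of the spreading due to the noise.

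**Proposition 2.** *Let $f_\varepsilon$ be any density and $h=h(\delta)$. Let $\ell\in[1,\infty)^d$ satisfy $\delta v_\ell\le1$. If $n\delta v_h\mathcal N_\ell(h)^2\le C_0$, then $\mathcal R_n\ge c\delta$, where $c>0$ depends only on $C_0$, $b$, $L$ and $f_\varepsilon$.*

### 4.2. Rates of convergence

**Theorem 4.** *Theorems 1 and 3 hold with $\mathcal R_n$ in place of $\mathcal R_n^0$, and without the integrability of $g^*$. In particular, for every density $g$ with nonvanishing characteristic function, every $\eta$ and every $\omega_n\to\infty$, there is a noise density, $\eta$-close to $g$, such that*

$$\mathcal R_n\lesssim\omega_n\,n^{-1/(1+s_0)}\qquad\text{for all }b\text{ and }L.$$

In the OS case the two risks behave differently, and a phase transition appears at $\Gamma=1$.

**Theorem 5.**

*(i) In Case A($\gamma$), $\mathcal R_n\gtrsim n^{-1/(1+s_1-(\Gamma-1)_+)}$.*

*(ii) The first noise of Theorem 2(ii) attains this bound for all $b$ and $L$. The second has the classical rate.*

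*(iii) Assume $(H_\varepsilon)$ with all directions OS, the components being possibly dependent. If $\mathbb E|\varepsilon_1|^p<\infty$ for $p=d\sum_j\beta_j/(2b_j)$, then $\mathcal R_n\approx n^{-1/(1+s_1)}$.*

**Remark 1.** The integrated variance of (1) equals

$$\frac1{(2\pi)^dn}\int|K_h^*|^2\big(|f_\varepsilon^*|^{-2}-|f^*|^2\big),$$

so its risk depends on the noise only through $|f_\varepsilon^*|$. For the first noise of Theorem 2(ii) with $\Gamma>1$, every deterministic choice of kernel and bandwidth is therefore suboptimal by a power of $n$. The optimal estimator that we construct is nonlinear.

The failure of (3) is also generic in the sense of Baire. Fix the parameters in $(H_\varepsilon)$. Let $\mathcal E$ be the set of densities satisfying it, with the distance $\|g_1-g_2\|_1+\|(g_1^*-g_2^*)/\Phi\|_\infty$. It is open in the complete space of densities $g$ for which $g^*/\Phi$ is bounded.

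**Corollary 1.** *For given $b$ and $L$, the noises such that $\mathcal R_n<n^{-1/(1+s_0)}\log n$ for infinitely many $n$ form a dense $G_\delta$ subset of $\mathcal E$.*

## 5. Concluding remarks: the critical moment

We leave two questions open. The first concerns moments in the OS case, where our exact results are stated under (D) or (T). In dimension one, let $p^*$ be the infimum of the orders $p$ such that $(H_\varepsilon)$ and $\mathbb E|\varepsilon_1|^p<\infty$ force the classical integrated rate. Theorem 5 gives

$$\frac{\beta}{2b}-\frac1{4b}-\frac12\le p^*\le\frac\beta{2b},$$

and we have not determined $p^*$. For the pointwise risk with $\beta>1/2$, Theorem 2 shows that no finite order suffices.

The second question is adaptation, since our estimators use the value of $b$.

## Appendix: Proofs

Four lemmas are needed.

**Lemma 1.** *There is an even Schwartz density $\phi$ on $\mathbb R$ such that $\phi^*$ is nonnegative and supported in $[-1,1]$. For each $p>0$ there is a density $w_p\approx(1+|x|)^{-1-p}$ whose Fourier transform has the same two properties. Moreover $w_1^*$ is Lipschitz.*

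**Proof.** Take $\phi$ proportional to $\phi_0^2$, where $\phi_0^*\not\equiv0$ is smooth, even, nonnegative and supported in $[-1/2,1/2]$. Let $w_p$ be the convolution of $\phi$ with the density proportional to $(1+x^2)^{-(1+p)/2}$. The latter is a Gaussian scale mixture, so its Fourier transform is positive. For $p=1$ this transform is $e^{-|t|}$. □

We put $W(x)=\prod_jw_1(x_j)$.

**Lemma 2.** *Let $\gamma>0$. Let $\theta$ be smooth, odd, zero on $[-1,1]$ and equal to $t^{1+\gamma}$ for $t\ge2$. Let $T\ge4$, let $a$ be supported in $\{T/2\le|t|\le2T\}$, and put $I(x)=\int a(t)e^{\pm i\theta(t)-itx}dt$.*

*(i) If $a$ is Lipschitz, then $\|I\|_\infty\lesssim T^{(1-\gamma)/2}\|a'\|_1$.*

*(ii) If $M\ge1$ and $|a^{(m)}|\lesssim T^{-m}$ for $0\le m\le M$, then $|I(x)|\lesssim T^{(1-\gamma)/2}(1+|x|/T^\gamma)^{-M}$.*

**Proof.** Van der Corput's lemma ([16], Chapter VIII, Section 1.2) gives $|\int ae^{i\varphi}|\le C\|a'\|_1(\inf|\varphi''|)^{-1/2}$ for a smooth real phase $\varphi$, on an interval at whose ends $a$ vanishes. Here $|\varphi''|\gtrsim T^{\gamma-1}$. This proves (i), and also (ii) for $|x|\le CT^\gamma$.

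For larger $|x|$, substitute $t=Ts$. The phase becomes $Tx$ times a function of $s$ with bounded derivatives, whose first derivative is at least $1/2$ in absolute value if $C$ is large. Then $M$ integrations by parts give $|I(x)|\lesssim T(T|x|)^{-M}$, which implies (ii). □

**Lemma 3.** *Let $|h|\le1$ and $u=\Psi_{(h)}\star f_\varepsilon$.*

*(i) For any noise density, any $M>0$, $\ell=(\ell_0,\dots,\ell_0)$ and $R\ge\ell_0\ge1$,*

$$\mathcal N_\ell(h)\lesssim(R/\ell_0)^{d/2}\|u\|+\mathbb P(|\varepsilon_1|>R)+(|h|/R)^M.$$

*(ii) In Case A($\gamma$), if $|h|$ is small enough and $1\le\ell_j\le h_j^{-\gamma_j}$ for all $j$, then $\mathcal N_\ell(h)^2\lesssim v_\ell^{-1}\prod_jh_j^{2\beta_j-\gamma_j}$.*

**Proof.** (i) There are $O((R/\ell_0)^d)$ cubes meeting $\{|y|\le2R\}$. For these, the Cauchy–Schwarz inequality gives the first term. By Minkowski's inequality, the other cubes contribute at most

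$$\int\sum_k\|\Psi_{(h)}(\cdot-x)\mathbb 1_{Q_k}\|\,f_\varepsilon(x)\,dx,$$

where the sum runs over these other cubes. Since $\psi$ is a Schwartz function, the sum is bounded uniformly in $x$. It is $O((|h|/R)^M)$ when $|x|\le R$, because all the cubes involved are then at distance at least $R$ from $x$.

(ii) By independence $\mathcal N_\ell$ factorizes, so we may take $d=1$. Put $R=h^{-\gamma}$. We have $\|u\|\lesssim h^\beta$, so the intervals meeting $[-2R,2R]$ contribute $O((R/\ell)^{1/2}h^\beta)$. On the other intervals, $|y|\approx|k|\ell\ge R$.

Under (D), Parseval's formula gives $\|yu(y)\|\lesssim\|(u^*)'\|\lesssim Rh^\beta$. The other intervals then contribute at most a constant times

$$Rh^\beta\Big(\sum_{|k|\ell\ge R}(k\ell)^{-2}\Big)^{1/2}\lesssim(R/\ell)^{1/2}h^\beta.$$

Under (T), for $|y|\ge2R$,

$$|u(y)|\le\|\Psi_{(h)}\|_1\sup_{|x|\ge|y|/2}f_\varepsilon(x)+\sup_{|x|\ge|y|/2}|\Psi_{(h)}(x)|\lesssim h^{1/2}|y|^{-1-p}.$$

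The contribution is then $O((h/\ell)^{1/2}R^{-p})$. This is again the required bound, because $R^{p+1/2}=h^{1/2-\beta}$. □

**Lemma 4.** *Let $N,J\ge1$ be integers, let $D,T\ge1$, and put $R=16D(2N+1)^{4J}$. There are points $a_1,\dots,a_N\in[-R,R]^d$ such that*

$$\Big|\sum_ie_ia_i\Big|>4D\quad\text{for all }e\in\mathbb Z^N\text{ with }0<\sum_i|e_i|\le4J,\tag{4}$$

*and such that the uniform distribution $\nu$ on these points satisfies*

$$|\nu^*(t)|\le C_d\sqrt{\log(RT)/N}\qquad\text{for }1\le|t|\le T.$$

**Proof.** Draw the points independently and uniformly in $[-R,R]^d$. There are at most $(2N+1)^{4J}$ vectors $e$, and each violates (4) with probability at most $4D/R$. So (4) holds with probability at least $3/4$.

For $|t|\ge1$ we have $|\mathbb E\nu^*(t)|\le1/R$. The function $\nu^*-\mathbb E\nu^*$ is $2dR$-Lipschitz. It is therefore enough to control it on a grid of mesh $1/(RN)$ in $[-T,T]^d$, which has $O((R^2T)^d)$ points. Hoeffding's inequality and a union bound do so with probability at least $1/2$, if $C_d$ is large enough. □

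### A.1. Proof of Propositions 1 and 2

We use two standard facts (Tsybakov [17], Theorems 2.2 and 2.12). If two laws have $\chi^2$-divergence at most $\alpha$, every test between them has maximal error probability at least $e^{-\alpha}/4$. If the same bound holds for all neighbours in a family indexed by $\{0,1\}^Z$, every estimator of the index has maximal Hamming risk at least $|Z|e^{-\alpha}/4$.

*The base density.* Let $u=\Psi_{(h)}\star f_\varepsilon$ and $\pi_k=\|u\mathbb 1_{Q_k}\|/\mathcal N_\ell(h)$. If $u=0$, take any probability vector $\pi$. Define

$$f_0=\tfrac12W_{r_0\ell}+\tfrac12\sum_k\pi_kW_{r_0\ell}(\cdot-k\ell).$$

The Fourier transform of $f_0$ is bounded by one and vanishes for $|t|>1/r_0$. Hence $f_0\in\mathcal H(b,L/2)\cap\mathcal S(b,L/2)$ for a large constant $r_0=r_0(b,L)$.

The noise gives mass at least $1/2$ to a fixed cube, so $f_0\star f_\varepsilon\gtrsim\pi_k/v_\ell$ on $Q_k+Q_0$. For every $z\in Q_0$ it follows that

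$$\int\frac{u(y-z)^2}{f_0\star f_\varepsilon(y)}\,dy\lesssim v_\ell\sum_{k:\,\pi_k>0}\frac{\|u\mathbb 1_{Q_k}\|^2}{\pi_k}=v_\ell\,\mathcal N_\ell(h)^2.\tag{5}$$

*The hypotheses.* Let $Z=Q_0\cap\prod_jh_j\mathbb Z$, so that $|Z|\approx v_\ell/v_h$. For $\sigma\in\{0,1\}^Z$ put

$$f_\sigma=f_0+a\sum_{z\in Z}\sigma_z\Psi_{(h)}(\cdot-z),\qquad a=c\,(\delta v_h/v_\ell)^{1/2}.$$

The decay of $\psi$ gives $\sum_z|\Psi_{(h)}(x-z)|\lesssim v_h^{-1/2}\prod_j(1+|x_j|/\ell_j)^{-2}$. Thus $|f_\sigma-f_0|\lesssim c(\delta v_\ell)^{1/2}W_{r_0\ell}$, and so $|f_\sigma-f_0|\le f_0/2$ for small $c$. Since $\int\psi=0$, each $f_\sigma$ is a density.

We have $\|f_\sigma-f_0\|^2\le a^2|Z|\lesssim c^2\delta$, and the Sobolev weight is $O(1/\delta)$ on the support of $\Psi_{(h)}^*$. Hence $f_\sigma\in\mathcal S(b,L)$ for small $c$.

*The divergence.* By (5), the $\chi^2$-divergence between two neighbours, for one observation, is $O(c^2\delta v_h\mathcal N_\ell(h)^2)$. It is at most $1/n$ for small $c$, and then the divergence for the whole sample is at most $e-1$. The translates of $\Psi_{(h)}$ are orthonormal, so the Hamming bound gives $\mathcal R_n\gtrsim a^2|Z|\gtrsim\delta$. This proves Proposition 2.

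For Proposition 1, take $\ell=(1,\dots,1)$ and keep only $f_0$ and $f_0+a\Psi_{(h)}$. Their difference is $c\sqrt\delta\prod_j\psi(x_j/h_j)$. Its Hölder constant in direction $j$ is $O(c\sqrt\delta\,h_j^{-b_j})=O(c)$, and its maximum modulus is of order $\sqrt\delta$. Translate both densities so that this maximum is at $x_0$, and apply the bound for tests. □

### A.2. Proof of the lower bounds in Theorems 1–5

Throughout, $h=h(\delta)$. We use that $\|u\|$ is at most the supremum of $|f_\varepsilon^*|$ on $\prod_j\{2\le h_j|t_j|\le9\}$.

*Arbitrary noise.* By the Riemann–Lebesgue lemma, $\|u\|\to0$ as $\delta\to0$. Lemma 3(i), with $R$ fixed and then large, gives $\mathcal N_1(h)\to0$. For any fixed $A$, the choice $\delta=An^{-1/(1+s_0)}$ thus satisfies $n\delta v_h\mathcal N_1(h)^2\le1$ for large $n$. Both risks are then at least $cAn^{-1/(1+s_0)}$, where $c$ does not depend on $A$.

*Case A.* Lemma 3(ii) gives $n\delta v_h\mathcal N_\ell(h)^2\lesssim n\delta^{1+s_1-\Gamma}/v_\ell$. The choice $\ell_j=1$ proves Theorem 2(i). The choice $\ell_j=h_j^{-\gamma_j/\max(1,\Gamma)}$ has $v_\ell=\delta^{-\min(\Gamma,1)}$, and proves Theorem 5(i).

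*Case B.* Here $\|u\|\lesssim\exp(-c\delta^{-\bar\rho/2})$ for some $c>0$. Apply Lemma 3(i) with $\ell_0=1$ and $R=\exp(c\delta^{-\bar\rho/2}/d)$. It gives $\mathcal N_1(h)\lesssim\delta^{q\bar\rho/2}$, so Propositions 1 and 2 apply with $\delta=n^{-1/(1+s_0+q\bar\rho)}$. If the noise has a finite moment, the same choice gives $\mathcal N_1(h)\lesssim\exp(-c'\delta^{-\bar\rho/2})$. We may then take $\delta=(\log n/c')^{-2/\bar\rho}$, which matches (3).

*Theorem 5(iii).* Take $R=\ell_0=\delta^{-1/d}$ and $M=p$ in Lemma 3(i). Since $\|u\|\lesssim\prod_jh_j^{\beta_j}=\delta^{p/d}$, all three terms are $O(\delta^{p/d})$. As $s_0+2p/d=s_1$, Proposition 2 applies with $\delta=n^{-1/(1+s_1)}$, which matches (3). □

### A.3. Proof of Theorem 2(ii)

We construct one component and omit the index $j$. Let $\theta$ be as in Lemma 2, and define $p>0$ by $\gamma=(2\beta-1)/(2p+1)$. Let $\Theta$ be the real function with $\Theta^*(t)=(1+t^2)^{-\beta/2}e^{i\theta(t)}$.

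Split $\Theta^*$ by a smooth dyadic partition of unity. The low-frequency piece gives a Schwartz function. Since $\beta-(1-\gamma)/2=\gamma(1+p)$, Lemma 2(ii) with $M>1+p$ gives

$$|\Theta(x)|\lesssim\sum_{T\in\{1,2,4,\dots\}}T^{-\gamma(1+p)}(1+|x|/T^\gamma)^{-M}\lesssim(1+|x|)^{-1-p}.$$

Also $\int\Theta=\Theta^*(0)=1$. Hence $f_\varepsilon=(1-c)w_p+c\,\Theta$ is a density satisfying (T) when $c>0$ is small. Because $\theta$ vanishes on the support of $w_p^*$,

$$f_\varepsilon^*(t)=\big[(1-c)w_p^*(t)+c(1+t^2)^{-\beta/2}\big]e^{i\theta(t)}.$$

Thus $(H_\varepsilon)$ and (D) hold.

The bracket equals $|f_\varepsilon^*|$. It is the characteristic function of a mixture of $w_p$ and a symmetrized gamma density. This second noise satisfies (T), and it satisfies (D) with $\gamma=0$. By Section A.2 and (3), it has the classical rate for both risks.

Now let $F$ be $K_0$ or $w_1$, and let $0<h\le1$. Apply Lemma 2(i) to the dyadic pieces of $F^*(ht)/f_\varepsilon^*(t)$. The inverse Fourier transform of this function is bounded by a constant times

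$$\sum_{T\le2/h}T^{\beta+(1-\gamma)/2}\lesssim h^{-(2\beta+1-\gamma)/2}.$$

Taking independent components, we obtain

$$\|\Lambda_{(h)}\|_\infty^2\lesssim\prod_jh_j^{-(2\beta_j+1-\gamma_j)}\qquad(|h|\le1),\tag{6}$$

and the same bound holds with $W$ in place of $K$. By (2), the pointwise risk of $\hat f_{h(\delta)}$ is $O(\delta+n^{-1}\delta^{-(s_1-\Gamma)})$. Choose $\delta=n^{-1/(1+s_1-\Gamma)}$. □

### A.4. Proof of Theorem 5(ii)

If $\Gamma\le1$, the upper bound is (3). Assume $\Gamma>1$, and put $\delta=n^{-1/(2+s_1-\Gamma)}$ and $h=h(\delta)$. By (6), $\operatorname{Var}\hat f_h(x)\lesssim\delta^2$ for all $x$. We shall keep $\hat f_h$ only on a set of expected measure $O(1/\delta)$, chosen from a second sample of size $n$. Doubling the sample size does not affect the rate.

Let $l_n$ be the integer part of $\log_2(1/|h|)$. For $0\le l\le l_n$, put $F_l=W_{2^lh}\star f$ and $z_l=\delta2^{-ld}$. Let $\hat F_l$ be the unbiased estimator of $F_l$ of the form (1), computed from the second sample, and let $\Lambda_l$ be its kernel. By (6),

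$$n^{-1/2}\|\Lambda_l\|_\infty\lesssim z_l2^{-l\varpi},\qquad\varpi=\tfrac12\sum_j(2\beta_j-1-\gamma_j)>0.\tag{7}$$

Define $A=\{x:\hat F_l(x)\ge z_l\text{ for all }0\le l\le l_n\}$. By independence of the two samples,

$$\mathbb E\|\hat f_h\mathbb 1_A-f_h\|^2\lesssim\delta^2\,\mathbb E|A|+\int f_h(x)^2\,\mathbb P(x\notin A)\,dx.\tag{8}$$

*The second term.* We have $|K(x)|\le C_1W(x/2^l)$ uniformly in $l\ge0$. Hence $|f_h|\le C_12^{ld}F_l$. Since $\|f_h\|_1\le\|K\|_1$, the set $\{|f_h|\le2C_1\delta\}$ contributes $O(\delta)$, and its complement has measure $O(1/\delta)$. On this complement $F_l\ge2z_l$ for all $l$. Chebyshev's inequality and (7) then give

$$f_h(x)^2\,\mathbb P(x\notin A)\le4f_h(x)^2\sum_l\frac{\operatorname{Var}\hat F_l(x)}{F_l(x)^2}\lesssim\delta^2\sum_l4^{-l\varpi}.$$

The second term of (8) is therefore $O(\delta)$.

*The first term.* Let $E_l=\{F_l\ge z_l/2\}$. Since $F_l$ is a density, $|E_l|\le2/z_l$. For $x\notin E_l$ and any integer $M\ge1$, the Marcinkiewicz–Zygmund inequality gives

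$$\mathbb P(x\in A)\le(2/z_l)^{2M}\,\mathbb E|\hat F_l(x)-F_l(x)|^{2M}\lesssim\frac{\mathbb E\Lambda_l(x-Y_1)^{2M}}{(nz_l^2)^M}\lesssim4^{-Ml\varpi}.$$

The sets $E_0$, $E_{l+1}\setminus E_l$ for $l<l_n$, and $E_{l_n}^c$ cover $\mathbb R^d$. On the last one we integrate the bound involving $\Lambda_{l_n}$. This yields

$$\mathbb E|A|\lesssim\frac1\delta\sum_{l\ge0}2^{ld}4^{-Ml\varpi}+4^{-(M-1)l_n\varpi}\,\frac{\|\Lambda_{l_n}\|^2}{nz_{l_n}^2}.$$

The last ratio is bounded by a fixed power of $n$, while $2^{l_n}$ grows like a positive power of $n$. For large $M$ we get $\mathbb E|A|\lesssim1/\delta$. With (8) and (2), the risk is $O(\delta)$. □

### A.5. Noises with remote peaks

This construction gives the upper bounds in Theorems 1, 3 and 4. We add to $g$ many narrow peaks, placed so that their Fourier transforms almost cancel.

#### A.5.1. Construction

Let $\kappa$ be a dilate of $\prod_j\phi(x_j)$ such that $\kappa^*\ge1/2$ on $\{|t|\le1\}$. Then $\kappa^*$ vanishes for $|t|>C_\kappa$, for some constant $C_\kappa\ge1$. Put $C_g=1/\min_{|t|\le1}|g^*(t)|$. For each level $k\ge1$ we choose:

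- a mass $m_k>0$, with $\bar m:=\sum_km_k\le\eta/(2C_g)$;
- a vector $T_k\in[1,\infty)^d$, which defines $\Omega_k=\prod_j[-T_{k,j},T_{k,j}]$ and a density $\kappa_k$ with $\kappa_k^*(t)=\kappa^*(t/T_k)$;
- a number $0<\xi_k\le1/2$ and a smooth even function $\chi_k:\mathbb R^d\to[0,1]$;
- integers $J_k\ge1$ and $N_k\ge4J_k$, both nondecreasing in $k$.

Put $R_0=1$, $D_k=4J_kN_kR_{k-1}$ and $R_k=16D_k(2N_k+1)^{4J_k}$. We require

$$|g^*|\le\xi_km_k/8\quad\text{on }\{\chi_k\ne1\},\tag{9}$$

$$C_d\sqrt{\log(C_\kappa|T_k|R_k)/N_k}\le\min_{C_\kappa\Omega_k}|g^*|.\tag{10}$$

Once the earlier levels and the other parameters of level $k$ are fixed, (10) holds for all large $N_k$.

Let $\nu_k$ be given by Lemma 4 with parameters $N_k$, $J_k$, $D_k$ and $C_\kappa|T_k|$. The noise density is

$$f_\varepsilon=(1-\bar m)g+\sum_{k\ge1}m_k\,\nu_k\star\kappa_k.\tag{11}$$

By Lemma 4 and (10), $|\nu_k^*\kappa_k^*|\le C_g|g^*|$ on the whole of $\mathbb R^d$. Hence $f_\varepsilon$ is $\eta$-close to $g$.

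Call $h$ *admissible at level $k$* if $1/T_{k,j}\le h_j\le1$ for all $j$. For such $h$ and $1\le r\le J_k$, define $H_r$ by

$$H_r^*=(1-\chi_k)K_h^*/(m_k\kappa_k^*)^r\ \text{ on }\Omega_k,\qquad H_r^*=0\ \text{ elsewhere}.$$

These functions are smooth, with derivatives bounded uniformly in $h$. So there is a number $B_k\ge1$, independent of $h$ and of $N_k$, such that

$$2^r|H_r(x)|\le B_k(1+|x|)^{-d-1}\qquad(1\le r\le J_k).\tag{12}$$

Finally, put $\tau(N)=N^{-1}+\int_{|x|>N}g$ and

$$\zeta_k=v_{T_k}\xi_k^{J_k}+J_k^2B_k^2\,\tau(N_k),\qquad V_k(h)=\frac1{m_k^2v_h}+\int_{\Omega_k}\frac{\chi_k^2}{|g^*|^2}.$$

**Proposition 3.** *Consider the noise (11). Let $h=h(\delta)$ be admissible at level $k$. Assume that $N_k\ge4n^2$, $\zeta_k\le2n^{-d-1}$ and $\mathbb P(|\varepsilon_1|\le n)\ge1/2$. Then*

$$\mathcal R_{2n}\lesssim\delta+V_k(h)/n.$$

*If $g^*$ is integrable, the same bound holds for $\mathcal R_n^0$. The constants do not depend on $k$, $n$ or $\delta$.*

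#### A.5.2. Proof of Proposition 3

We drop the index $k$, except in $\kappa_k$ and $R_{k-1}$, and we write $\tau=\tau(N)$ and $V=V_k(h)$. Decompose

$$f_\varepsilon=\lambda+m\,\nu\star\kappa_k+\mu,$$

where $\lambda$ gathers $(1-\bar m)g$ and the levels below $k$, and $\mu$ gathers the levels above $k$. Note that $|\lambda^*|\le2|g^*|$.

Low frequencies are deconvolved as usual. Define $\Lambda_{\rm lo}^*=\chi K_h^*/f_\varepsilon^*$ and $K_{\rm hi}^*=(1-\chi)K_h^*$. Then

$$\Lambda_{\rm lo}\star f_\varepsilon=K_h-K_{\rm hi},\qquad\|\Lambda_{\rm lo}\|^2\lesssim V.$$

High frequencies are read near the atoms $a_i$ of $\nu$. The signal may have mass there, which interferes through $\lambda$. This interference is read in turn near the sums $a_i+a_j$, and so on.

*Step 1: the building blocks.* Put $G_r=(-1)^{r-1}\lambda^{\star(r-1)}\star H_r$. Then

$$m\kappa_k\star G_1=K_{\rm hi},\qquad m\kappa_k\star G_{r+1}=-\lambda\star G_r.\tag{13}$$

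By (9), and since $\kappa_k^*\ge1/2$ on $\Omega$,

$$2^r|G_r^*|\le\frac4m\,\xi^{r-1}|K_h^*|,\qquad2^J|\lambda^*G_J^*|\le\xi^J|K_h^*|.\tag{14}$$

In particular $\sum_r4^r\|G_r\|^2\lesssim V$.

Let $F$ be one of $G_r$, $\lambda\star G_r$ and $\kappa_k\star G_r$. Then $F=\pm H_r\star\sigma$, where $\sigma$ is a convolution of at most $J$ factors equal to $\lambda$ or $\kappa_k$. Each factor has mass at most one, and gives mass $O(\tau)$ to $\{|x|>2NR_{k-1}\}$. Hence $\sigma$ gives mass $O(J\tau)$ to $\{|x|>D/2\}$. Let $\Sigma$ be any set whose points are at mutual distance at least one. Integrating (12) against $\sigma$, we obtain

$$2^r\sum_{s\in\Sigma}|F(s)|\lesssim B,\qquad2^r\sum_{s\in\Sigma,\ |s|>D}|F(s)|\lesssim BJ\tau.\tag{15}$$

*Step 2: the kernel and its bias.* Let $I\subset\{1,\dots,N\}$ satisfy $|I|\ge3N/4$. For $S\subset I$ put $a_S=\sum_{i\in S}a_i$. Let $c_0=1$ and $c_r=\prod_{l=0}^{r-1}N/(|I|-l)$, so that $c_r\le2^r$ for $r\le J$. Define

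$$\Lambda^\circ=\sum_{r=1}^Jc_r\sum_{S\subset I,\ |S|=r}G_r(\cdot+a_S).$$

We claim that

$$\begin{aligned}\Lambda^\circ\star(\lambda+m\nu\star\kappa_k)=K_{\rm hi}&+c_J\sum_{|S|=J}(\lambda\star G_J)(\cdot+a_S)\\&+\frac mN\sum_{r=1}^Jc_r\sum_{|S|=r}\ \sum_{i\le N,\ i\notin S}(\kappa_k\star G_r)(\cdot+a_S-a_i).\end{aligned}\tag{16}$$

Indeed, convolution with $\nu$ averages the shifts by $-a_i$, and those with $i\notin S$ give the last sum. Those with $i\in S$ produce each subset of $I$ of size $r-1$ exactly $|I|-r+1$ times. Since $c_r(|I|-r+1)/N=c_{r-1}$, (13) shows that they give $K_{\rm hi}$ for $r=1$. For $r\ge2$ they cancel the term of order $r-1$ in $\Lambda^\circ\star\lambda$. This proves (16).

By (4), the points $a_S$ are more than $4D$ apart. So at most one term of the first sum in (16) has its argument in $[-D,D]^d$. By (14) and (15), this sum is $O(v_T\xi^J+BJ\tau)$. For each $r$, the points $a_S-a_i$ with $i\notin S$ are also more than $4D$ apart. By (15), the last sum is $O(BJ/N)$.

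Define $\Lambda_{\rm hi}$ like $\Lambda^\circ$, with each $G_r$ replaced by $G_r\mathbb 1_{[-D,D]^d}$. Its terms have disjoint supports, and (15) gives

$$\|\Lambda_{\rm hi}\|_\infty\lesssim B,\qquad\|\Lambda_{\rm hi}-\Lambda^\circ\|_\infty\lesssim BJ^2\tau.$$

The support of $\Lambda_{\rm hi}$ has diameter at most $4JR$. For $l>k$, the atoms of $\nu_l$ are further apart than this, and each has mass at most $1/N$. Therefore

$$\|\Lambda_{\rm hi}\star\mu\|_\infty\lesssim B/N,\qquad\|\Lambda_{\rm hi}^2\star\mu\|_\infty\lesssim B^2/N.\tag{17}$$

Altogether, $\Lambda=\Lambda_{\rm lo}+\Lambda_{\rm hi}$ satisfies

$$\|\Lambda\star f_\varepsilon-K_h\|_\infty\lesssim\zeta.\tag{18}$$

Put $\tilde f(x)=n^{-1}\sum_{i\le n}\Lambda(x-Y_i)$. Its mean differs from $f_h$ by $O(\zeta)$, uniformly in $x$, $f$ and $I$.

*Step 3: the integrated risk.* Let $A=\bigcup_{i=n+1}^{2n}\{x:|x-Y_i|\le2n\}$. We choose $I$ as a function of the centres $Y_{n+1},\dots,Y_{2n}$.

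Consider an ordered pair $(y,y')$ of centres. By (4), at most one $e\in\mathbb Z^N$ with $\sum|e_i|\le2J$ satisfies $|y-y'-\sum e_ia_i|\le4n$. If this vector exists and is nonzero, delete the smallest index in its support. At most $n^2\le N/4$ indices are deleted in all, and $I$ is the set of the remaining ones.

The sets $A+a_S$, for $S\subset I$ with $|S|\le J$, are now pairwise disjoint. Indeed, an intersection would provide a nonzero vector $e=\mathbb 1_{S'}-\mathbb 1_S$ as above, supported in $I$. Hence, for every $y$,

$$\int_A\Lambda_{\rm hi}(x-y)^2dx\le\sum_rc_r^2\sum_{|S|=r}\int_{A+a_S-y}G_r^2\le\sum_r4^r\|G_r\|^2\lesssim V.$$

Conditionally on the centres, this bound and (18) give

$$\mathbb E\int_A(\tilde f-f_h)^2\lesssim V/n+n(4n)^d\zeta^2\lesssim V/n.$$

It remains to bound $f_h$ outside $A$. Let $\pi(x)=\mathbb P(|X_1-x|\le n)$. Then $\mathbb P(x\notin A)\le e^{-n\pi(x)/2}$. The Cauchy–Schwarz inequality gives

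$$f_h^2\le2\pi\cdot(K_h^2\star f)+2(K_h^2\mathbb 1_{\{|\cdot|>n\}})\star f.$$

Since $\pi e^{-n\pi/2}\le1/n$ and $\int_{|x|>n}K_h^2\lesssim1/(nv_h)$, we get $\mathbb E\int_{A^c}f_h^2\lesssim1/(nv_h)\le V/n$. By (2), the estimator $\tilde f\mathbb 1_A$ has risk $O(\delta+V/n)$.

*Step 4: the pointwise risk.* Assume that $g^*$ is integrable. Take $I=\{1,\dots,N\}$, so that $c_1=1$. Recall that $\|f\|_\infty\lesssim1$ on $\mathcal H(b,L)$. We first have $\mathbb E\Lambda_{\rm lo}(x_0-Y_1)^2\le\|f\|_\infty\|\Lambda_{\rm lo}\|^2\lesssim V$.

Next write $\Lambda_{\rm hi}^2=U_1+U_2$, where $U_1$ gathers the terms with $r=1$. We bound $\Lambda_{\rm hi}^2\star f_\varepsilon\star f$ in four parts.

- The contribution of $\mu$ is $O(B^2/N)$, by (17).
- We have $\|\lambda\|_\infty\le2\|g^*\|_1$, and a cube of radius $D$ meets the support of at most one term of $\Lambda_{\rm hi}$. Hence $\|\Lambda_{\rm hi}^2\star\lambda\|_\infty\lesssim V+B^2\tau$.
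- The differences $a_i-a_j$ with $i\ne j$ are more than $4D$ apart, so $U_1\star\nu\le G_1^2+O(B^2/N)$. Hence $\|U_1\star\nu\star\kappa_k\star f\|_\infty\lesssim V+B^2/N$.
- For $r\ge2$, (9) gives $2^r|G_r^*|\le16m^{-2}|\lambda^*K_h^*|\mathbb 1_{\{\chi\ne1\}}$. By the Cauchy–Schwarz inequality and (9) again, the remaining part is at most
$$m\|U_2\|_\infty\lesssim m^{-3}\|K_h\|^2\int_{\{\chi\ne1\}}|\lambda^*|^2\lesssim m^{-2}\|K_h\|^2\|g^*\|_1\lesssim V.$$

Thus $\operatorname{Var}\tilde f(x_0)\lesssim(V+\zeta)/n\lesssim V/n$. We conclude with (18) and (2). □

### A.6. Proof of the upper bound in Theorem 1, for both risks

We may assume that $\omega_n$ is nondecreasing. Take $m_k=2^{-k}\eta/(2C_g)$ and $\xi_k=1/2$. Since $g^*$ tends to zero at infinity, (9) holds for some compactly supported $\chi_k$. Hence

$$M_k=m_k^{-2}+\int_{\mathbb R^d}\chi_k^2/|g^*|^2<\infty.$$

Choose integers $1\le n_0<n_1<\cdots$ such that $\omega_n\ge M_k$ for $n>n_{k-1}$, and put $T_k=(n_k,\dots,n_k)$. For each $k$ in turn, choose $J_k$ and then $N_k$ so large that (10) holds, $N_k\ge4n_k^2$ and $\zeta_k\le2n_k^{-d-1}$. None of these choices involves $b$ or $L$.

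Let $n_{k-1}<n\le n_k$, $\delta=n^{-1/(1+s_0)}$ and $h=h(\delta)$. Then $h_j\ge v_h\ge1/n$, so $h$ is admissible at level $k$. Moreover $V_k(h)/n\le M_k/(nv_h)\le\omega_n\delta$. Proposition 3 gives the result, since the risks are nonincreasing in $n$. The integrability of $g^*$ is used only for $\mathcal R_n^0$. □

### A.7. Proof of Theorem 3(ii), for both risks

Let $j_0$ be an SS direction. For a small constant $c>0$, put

$$\delta_k=2^{-k},\quad T_k=1/h(\delta_k),\quad m_k=c\,\delta_k^{q\bar\rho/2},\quad\xi_k=\tfrac12T_{k,j_0}^{-1/4},\quad n_k=\delta_k^{-(1+s_0+q\bar\rho)}.$$

Take $J_k=J$ constant, and so large that $v_{T_k}\xi_k^J\le n_k^{-d-1}$ for all $k$.

*The cut-off.* Smoothing the factors of $\Phi$ near zero and multiplying by a constant gives an even function $\tilde\Phi$, with bounded derivatives of all orders, such that $|g^*|\le\tilde\Phi\lesssim|g^*|$. Let $\chi_0$ be smooth and $[0,1]$-valued, equal to zero on $[0,1/2]$ and to one on $[1,\infty)$. Then $\chi_k=\chi_0(8\tilde\Phi/(\xi_km_k))$ satisfies (9).

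On the support of $\chi_k$ we have $|g^*|\gtrsim\xi_km_k$. This forces $|t_{j_0}|\lesssim k^{1/\rho_{j_0}}$. Therefore

$$V_k(h(\delta_k))\lesssim\frac{v_{T_k}}{m_k^2}\Big(1+\frac{k^{1/\rho_{j_0}}}{T_{k,j_0}\,\xi_k^2}\Big)\lesssim\delta_k^{-s_0-q\bar\rho}.\tag{19}$$

*The number of peaks.* The volume of $\Omega_k$ and the derivatives of $H_r^*$ up to order $d+1$ grow at most geometrically in $k$. So $B_k$ can be taken to grow at most geometrically. Put $N_k=\lceil\exp(C\delta_k^{-\bar\rho/2})\rceil$. Summing the recursion for $\log R_k$ gives

$$\log R_k\le C'C\,\delta_k^{-\bar\rho/2},\tag{20}$$

where $C'$ does not depend on $C\ge1$.

By $(H_\varepsilon)$, the right-hand side of (10) is at least $\exp(-C''\delta_k^{-\bar\rho/2})$. The moment assumption gives $\tau(N)\lesssim N^{-p}$ for some $0<p\le1$. Hence, for $C$ large enough and all $k$, (10) holds, $N_k\ge\max(4J,4n_k^2)$ and $\zeta_k\le2n_k^{-d-1}$.

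*The tail.* For $2R_{k-1}\le x<2R_k$, (11) and (20) give

$$\mathbb P(|\varepsilon_1|>x)\lesssim x^{-p}+\sum_{l\ge k}m_l\lesssim x^{-p}+\delta_k^{q\bar\rho/2}\lesssim(\log x)^{-q}.$$

So the noise is in Case B($q$).

*The rate.* For $n_{k-1}<n\le n_k$, Proposition 3 and (19) bound the risks by a constant times $\delta_k\approx n^{-1/(1+s_0+q\bar\rho)}$. This matches the lower bound of Section A.2, and completes the proof of Theorems 3 and 4. □

A density $g$ with a finite moment exists for all parameters in $(H_\varepsilon)$. Take independent components, with a symmetrized gamma law in each OS direction. In an SS direction take $(1-c)w_1+cG$ with $c$ small, where $G$ is the Schwartz function whose Fourier transform is the smoothed factor of $\Phi$, normalized to equal one at zero.

### A.8. Proof of Corollary 1

The class $\mathcal S(b,L)$ lies in the ball $\{\|f\|\le L\}$, and projecting an estimator on this ball does not increase its loss. The loss is then at most $4L^2$. Hence the values of $\mathcal R_n$ for two noises $g_1$ and $g_2$ differ by at most $4L^2n\|g_1-g_2\|_1$. Each $\mathcal R_n$ is thus continuous on $\mathcal E$, so the set in the statement is a $G_\delta$. It is dense by Theorem 4, applied with $\omega_n=\sqrt{\log n}$. □
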